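\documentclass[10pt,a4paper]{llncs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textsc{Alg}\xspace}
\newcommand{\Tight}{\textsc{Tight}\xspace}
\renewenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\begin{document}
\title{The Buffer Minimization Problem Has a Nearly Exponential Competitive Ratio on Almost All Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the online \emph{buffer minimization problem with conflicts}. Load arrives on $n$ machines, machines that are adjacent in a conflict graph cannot run simultaneously, and the largest load ever stored on a machine is to be minimized. Every graph has a finite competitive ratio, and the largest lower bounds in the literature are logarithmic in $n$.

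We show that the ratio of almost every graph is nearly exponential. For each fixed $0<p<1$, the ratio of the random graph $G(n,p)$ lies with high probability between $2^{\Omega(n/\log^{13}n)}$ and $2^{O(n\log\log n)}$. It remains superpolynomial as long as the expected degrees of the graph and of its complement exceed a suitable power of $\log n$.

We also determine where this behavior begins. The ratio is $O(n^2)$ if the treewidth, the independence number, the maximum degree or the chromatic number is at most two. For each of these parameters, it can be $2^{\Omega(n)}$ at the value three. For treewidth and independence number we prove a matching upper bound of $2^{O(n)}$. Finally, for every fixed $\eps>0$ it is NP-hard to approximate the ratio of a given graph within a factor of $2^{n^{1-\eps}}$.

The results are for the weak competitive ratio, where the optimal buffer size is known. They hold in the original model and in the flow model, and also for randomized algorithms.
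\end{abstract}

\section{Introduction}

Processors that need the same resource have to take turns, and so do radio transmitters that interfere with each other. Such restrictions are described by a \emph{conflict graph}. Its $n$ vertices are the machines, and the machines that run at any moment must form an independent set.

Load arrives over time on the individual machines and waits in their buffers. A running machine removes one unit of load per unit of time. The cost of a schedule is the largest amount that any buffer ever holds. An online algorithm knows the graph but not the future arrivals, and the competitive ratio of the graph says how much larger its buffers must be than those of an offline schedule. We study the weak competitive ratio, for which the algorithm is told the optimal buffer size. In the original model of Chrobak et al.~\cite{CCINSW}, load arrives in blocks. In the flow model of H\"ohne and van Stee~\cite{HvS}, it arrives at rate $0$ or $1$.

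Which properties of a graph make it difficult? Haas, Schmitt and van Stee~\cite{HSS} pursued this question by settling the flow model on all graphs with four vertices. They suggested that density plays an important role, and they noted that the strong dependence on the individual graph makes generalization hard. The available examples suggest that the ratio is moderate. To our knowledge, no published lower bound grows faster than the harmonic number $H_n$, the ratio of the complete graph.

In this paper we show that these examples are exceptional. At every fixed edge density strictly between $0$ and $1$, almost every graph has competitive ratio $2^{n^{1\pm o(1)}}$. Random graphs can have a polynomial ratio only if they are nearly empty or nearly complete. Moreover, exponential ratios already occur at treewidth three and at independence number three, and in both cases three is the smallest such value.

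\subsection{Related Work}

Chrobak et al.~\cite{CCINSW} introduced the problem and proved that every graph has a finite competitive ratio. They obtained the exact ratio $H_n$ for complete graphs, nearly tight bounds for complete multipartite graphs, and an upper bound for trees that is linear in the diameter. H\"ohne and van Stee~\cite{HvS} studied paths, with constant lower bounds and linear upper bounds. Besides the graphs with four vertices, Haas, Schmitt and van Stee~\cite{HSS} solved complete and complete bipartite graphs in the flow model.

Rote~\cite{Rote} connected the problem to a pursuit game in which the pursuer sees the target only up to a bounded error. With equal speeds, the target can get arbitrarily far away in the Euclidean norm, but not in a polyhedral norm. This is the work closest to ours. Our algorithm is a quantitative form of the polyhedral approach in~\cite{CCINSW,Rote}. Our lower bounds take from Rote the intuition that a curved set of speeds helps the adversary. We show that the polytope of independent sets can imitate such a set with exponential precision.

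Lim, Jung and Andrews~\cite{LJA} exhibit exponentially large queues in adversarial wireless networks for one particular protocol, Max-Weight. Our bounds apply to every algorithm. Braun, Fiorini and Pokutta~\cite{BFP} study a different measure, the size of linear programs, for independent sets in random graphs. Like them, we use induced subdivisions in the sparse range. Further standard tools are credited where they are used.

\subsection{Results}

Table~\ref{tab:results} lists our bounds. In addition, for every graph $H$ except $K_{1,3}$ we decide whether the graphs without an induced $H$ have a polynomial ratio (Theorem~\ref{thm:Hfree}). We also show that it is NP-hard to distinguish ratio at most $2^{n^{\eps}}$ from ratio at least $2^{n^{1-\eps}}$ (Theorem~\ref{thm:NP}).

\begin{table}[ht]
\caption{Bounds on the weak competitive ratio in both models. Here $D=n\min\{p,1-p\}$. The first three rows hold with high probability. The others concern the worst graph with $n$ vertices in the class.}
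\label{tab:results}
\centering
\renewcommand*{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Graph & Lower bound & Upper bound\\ \hline
$G(n,p)$, fixed $0<p<1$ & $2^{\Omega(n/\log^{13}n)}$ & $2^{O(n\log\log n)}$\\
$G(n,p)$, $D\ge(\ln n)^{200}$ & $2^{\Omega(D^{1/200})}$ & $2^{O(n\log n)}$\\
$G(n,p)$, $D=o(1)$ & & $O(n^2)$\\ \hline
treewidth or independence number $\le2$ & & $O(n^2)$\\
treewidth $\le k$, fixed $k\ge3$ & $2^{\Omega(n)}$ & $2^{O(n)}$\\
independence number $\le k$, fixed $k\ge3$ & $2^{\Omega(n)}$ & $2^{O(n)}$\\ \hline
maximum degree or chromatic number $\le2$ & & $O(n^2)$\\
maximum degree and chromatic number $\le3$ & $2^{\Omega(n)}$ & $2^{O(n\log n)}$
\end{tabular}
\end{table}

All lower bounds come from one principle. Put weights on the machines. If several independent sets have maximum weight, the adversary can conceal which of them it uses, without letting the online algorithm catch up in weighted load. We show that these uncertainties add up when the weight vectors lie very close to a line. We then construct graphs with exponentially many such weight vectors.

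A random graph of constant density contains a prescribed induced subgraph only if that subgraph has logarithmic size, so it will not contain a large copy of our construction. We embed only constant-size pieces of the construction correctly. Large independent sets then select one piece at a time, which makes all the incorrect pairs irrelevant.

\section{Preliminaries}

Let $G=(V,E)$ have $n$ vertices. We identify subsets of $V$ with their incidence vectors, write $e_m$ for the unit vector of a vertex $m$, and let $P(G)$ be the convex hull of the independent sets. A schedule may share time between independent sets, so its speed vector at any time lies in $P(G)$. For perfect graphs, which include all graphs treated in~\cite{HSS}, this just means that every clique has total speed at most $1$. We count only work that is actually done. Since subsets of independent sets are independent, the work done in an interval of length $\tau$ lies in $\tau P(G)$.

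Inputs are finite, and the buffers are initially empty. We write $a$ for the load vector of the online algorithm, $z$ for that of the offline schedule, and $d=a-z$ for the \emph{delay}.

\begin{definition}
An input is \emph{feasible} if some schedule keeps all loads at most $1$. An algorithm is \emph{$R$-competitive} if its (expected) maximum load is at most $R$ on every feasible input. The infimum of such $R$ over deterministic online algorithms is denoted by $R(G)$ in the original model and by $R_f(G)$ in the flow model.
\end{definition}

If $G$ has an edge, this is the weak competitive ratio, because a feasible input can be continued after a long pause so that its optimum is exactly $1$. Lower bounds therefore also apply when the optimum is unknown. If $G'$ is an induced subgraph of $G$, then $R(G')\le R(G)$, since the adversary may use only the machines of $G'$.

\subsection{Flow Model}

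It was remarked in~\cite{HSS} that randomization does not seem to help in the flow model. The following simple lemma confirms this and relates the two models.

\begin{lemma}\label{lem:models}
In both models, randomized algorithms against an oblivious adversary achieve the same ratio as deterministic ones. Moreover, $R(G)-1\le R_f(G)\le R(G)$.
\end{lemma}
\begin{proof}
Given a randomized algorithm, run at its expected speed vector. This vector lies in $P(G)$ and depends only on the input so far. The resulting loads are the expected loads of the randomized algorithm, which proves the first claim.

The inequality $R_f(G)\le R(G)$ follows by approximating flow by small blocks~\cite{HSS}. Conversely, take a feasible input of the original model. On each machine, pass the jobs through a preliminary queue that releases load at rate $1$ whenever it is nonempty. Let $y$ be the vector of loads in these queues. No schedule processes load faster, so $y\le z$. Hence the offline schedule is also valid for the released flow, where its loads are $z-y$. So this flow is feasible. Running a flow algorithm on it, we need additional space of at most $1$ per machine for $y$.
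\end{proof}

From now on we only consider deterministic algorithms in the original model.

\section{General Graphs}

\subsection{Upper Bounds}

Let $\Delta=\Delta(G)$ be the smallest number such that $P=P(G)$ is described by inequalities $c\cdot x\le\beta$ with $c$ integral and $\|c\|_1\le\Delta$. Fix such a description. We may assume that $\beta=\max_{x\in P}c\cdot x$ in each inequality. Then $\beta-c\cdot S\in\{0,1,\dots,\Delta\}$ for every independent set $S$.

\begin{algorithm}[H]
\KwData{the description of $P$, and $\lambda=4(n+1)\Delta$}
\For{every integer time $t\ge0$}{
call an inequality $c\cdot x\le\beta$ \emph{critical} if $\lambda\beta-c\cdot a\le2\Delta$\;
choose an independent set $S$ that satisfies all critical inequalities with equality\;
run $S$ until time $t+1$\;}
\caption{\Tight}
\end{algorithm}

\begin{theorem}\label{thm:UB}
Algorithm \Tight is well defined and $(4(n+1)\Delta+2)$-competitive.
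\end{theorem}
\begin{proof}
We show that $d\in\lambda P$ at all integer times. This holds at time $0$. Suppose that it holds at time $t$. Since $|c\cdot z|\le\Delta$, the slack $\lambda\beta-c\cdot d$ is at most $3\Delta$ for a critical inequality and more than $\Delta$ for any other.

By Carath\'eodory's theorem, $d/\lambda$ is a convex combination of independent sets in which some set $S_0$ has coefficient at least $1/(n+1)$. An inequality that is not tight for $S_0$ thus has slack at least $\lambda/(n+1)=4\Delta$. So $S_0$ is a valid choice for the algorithm.

For any valid choice $S$ and any inequality, critical or not, we have
\[(\lambda-1)\beta-c\cdot(d-S)=(\lambda\beta-c\cdot d)-(\beta-c\cdot S)\ge0.\]
Hence $d-S\in(\lambda-1)P$. In particular $a\ge d\ge S$, so each machine in $S$ has a full unit to process. The offline work until time $t+1$ lies in $P$, so the invariant holds at time $t+1$. In between, all delays are at most $\lambda+1$ and all loads are at most $\lambda+2$.
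\end{proof}

The \emph{join} of disjoint graphs is obtained by adding all edges between them.

\begin{lemma}\label{lem:Delta}
The following bounds hold.
\begin{enumerate}
\item If $G$ is perfect or has treewidth at most $2$, then $\Delta\le n$.
\item If $G$ is the join of one or more graphs, each of which is perfect or has independence number at most $2$, then $\Delta\le2n$.
\item If $G$ has independence number $\alpha$, then $\Delta\le n(\alpha+1)^{(n+1)/2}$.
\item If $G$ has treewidth at most a constant $k$, then $\Delta\le2^{O(n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{1.} Besides $x\ge0$, the clique inequalities suffice for perfect graphs~\cite{Chvatal}. The vertex, edge and odd cycle inequalities suffice for treewidth at most $2$~\cite{BU}.

\emph{2.} Let $Q(G)=\{u\ge0: u\cdot S\le1\text{ for all independent }S\}$. Then $P$ is described by $x\ge0$ and $u\cdot x\le1$ for the vertices $u$ of $Q(G)$. For a perfect graph these vertices are $0/1$ vectors. For independence number at most $2$, $Q(G)$ is the fractional vertex packing polytope of the complement, whose vertices have entries in $\{0,\frac12,1\}$~\cite{NT}. For a join, $Q(G)$ is the product of the polytopes of the parts.

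\emph{3.} Consider a cone in $\R^m$ defined by inequalities with at most $s$ nonzero coefficients each, all equal to $\pm1$. It is generated by integral vectors with entries of absolute value at most $s^{m/2}$. To see this, intersect it with each orthant and apply Cramer's rule and Hadamard's inequality to the extreme rays. Now apply this to
\[\mathcal K=\{(u,\beta):u\ge0,\ u\cdot S\le\beta\text{ for all independent }S\},\]
whose generators, together with $x\ge0$, describe $P$.

\emph{4.} Take a rooted tree decomposition of width $k$ with $O(n)$ bags $B_t$ and at most two children per node. Introduce a variable $f(t,S)$ for each independent $S\subseteq B_t$. Impose $u\ge0$, $\beta\ge f(\mathrm{root},S)$ and
\[f(t,S)\ge u\cdot(S\setminus B_{\mathrm{parent}(t)})+\sum_{t'\text{ child of }t}f(t',S_{t'})\]
for all choices of sets $S_{t'}$ that agree with $S$ on $B_t\cap B_{t'}$. The parent bag of the root is taken to be empty. This is the usual dynamic program for a heaviest independent set, so the resulting cone projects onto $\mathcal K$. It has $m=O(2^kn)$ and $s\le k+4$, and we project its generators.
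\end{proof}

\begin{corollary}\label{cor:UB}
Every graph has $R(G)\le2^{O(n\log n)}$. Graphs of bounded treewidth or bounded independence number have $R(G)\le2^{O(n)}$. If the treewidth, the independence number, the maximum degree or the chromatic number is at most $2$, then $R(G)=O(n^2)$.
\end{corollary}

\subsection{Lower Bounds}

For a weight vector $u\in\R^V$ with $u\ge0$, call an independent set \emph{$u$-heaviest} if it maximizes $u\cdot S$. Let $L(u)$ be the linear span of the differences of $u$-heaviest sets. We will verify membership in $L(u)$ as follows: $\xi\in L(u)$ if and only if $u'\cdot\xi=0$ for every $u'\in\R^V$ that gives all $u$-heaviest sets the same weight.

\begin{lemma}\label{lem:two}
If there is an $R$-competitive algorithm for $G$, then there is a nonempty compact set $C\subseteq[0,R]^V$ with the following property. For every $u\ge0$ and every $\xi\in L(u)$ with $\|\xi\|_\infty\le\frac12$, there is a point $b$ such that $b$ and $b+\xi$ both lie in $C$ and maximize $u\cdot x$ over $x\in C$.
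\end{lemma}
\begin{proof}
Let \Alg be the algorithm. Call an input without arrivals after time $T$ \emph{full at $T$} if some schedule keeps all loads at most $1$ and has all loads equal to $1$ at time $T$. Unit jobs on all machines at time $0$ are an example. Let $C$ be the closure of the set of all load vectors that \Alg has at a time at which its input is full.

Fix $u$ and $\xi$, and write $\xi=\xi^+-\xi^-$ for the positive and negative parts. Since $u\cdot\xi=0$, we have $u\cdot\xi^+=u\cdot\xi^-$. Let $\sigma$ be a relative interior point of the convex hull of the $u$-heaviest sets. For a large integer $\tau$, both vectors $\sigma^\pm=\sigma\pm\xi/(2\tau)$ lie in this convex hull. Their coordinatewise minimum $r$ satisfies $\tau(\sigma^\pm-r)=\xi^\pm$.

Take an input that is full at $T$, and let $a$ be the load vector of \Alg at that time. Release the load vector $r/2$ at each of the times $T+\frac12,T+1,\dots,T+\tau$. Let $a'$ be the load vector of \Alg at time $T+\tau$. No speed vector has larger weight than $\sigma^+$, so
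\[u\cdot a'\ge u\cdot a+\tau\,u\cdot(r-\sigma^+)=u\cdot a-u\cdot\xi^+.\]

If the offline schedule runs at speed $\sigma^+$, its loads stay in $[0,1]$, because the entries of $\xi^+$ and $r/2$ are at most $\frac12$. It ends with load vector $\mathbf 1-\xi^+$. So releasing an additional $\xi^+$ at time $T+\tau$ gives a full input. Using $\sigma^-$, the same holds if we release $\xi^-$ instead. Before time $T+\tau$, \Alg cannot distinguish these two inputs.

Hence $a'+\xi^-$ and $a'+\xi^+$ are in $C$. They differ by $\xi$, and both have weight at least $u\cdot a$. Let $u\cdot a$ tend to its supremum and use compactness.
\end{proof}

\begin{definition}
A \emph{staircase} in $G$ consists of a set $\Theta$ of $K$ real numbers with pairwise distances at least $\gamma>0$, vectors $u^*,v\in\R^V$, and for each $\theta\in\Theta$ vectors $u_\theta\ge0$ and $\xi_\theta$ such that
\begin{align}
&\|u_\theta-(u^*+\theta v)\|_1\le\gamma/K,\label{eq:S1}\\
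&\xi_\theta\in L(u_\theta),\qquad\|\xi_\theta\|_\infty\le1,\qquad v\cdot\xi_\theta=1.\label{eq:S2}
\end{align}
Its \emph{height} is $K/(2\|v\|_1+4)$.
\end{definition}

\begin{theorem}\label{thm:stair}
The ratio $R(G)$ is at least the height of any staircase in $G$.
\end{theorem}
\begin{proof}
Consider an $R$-competitive algorithm. By Lemma~\ref{lem:two}, there are maximizers $b_\theta$ and $b'_\theta=b_\theta+\xi_\theta/2$ of $u_\theta$ over $C$. Let $\theta<\phi$ be consecutive elements of $\Theta$. As $b_\phi$ maximizes $u_\phi$ and $b'_\theta$ maximizes $u_\theta$, we have
\[(u_\phi-u_\theta)\cdot(b_\phi-b'_\theta)\ge0.\]
By \eqref{eq:S1} and $\|b_\phi-b'_\theta\|_\infty\le R$, this gives $(\phi-\theta)\,v\cdot(b_\phi-b'_\theta)\ge-2R\gamma/K$. Hence $v\cdot(b_\phi-b'_\theta)\ge-2R/K$. By \eqref{eq:S2}, we have $v\cdot(b'_\theta-b_\theta)=\frac12$. Summing along $\Theta$ yields
\[R\|v\|_1\ge v\cdot(b'_{\max\Theta}-b_{\min\Theta})\ge K/2-2R,\]
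which is the claim.
\end{proof}

To \emph{split} a vertex $m$ means to replace it by a path $m,m',m''$ and to move some of its edges from $m$ to $m''$. Moving a single edge subdivides that edge twice. These are classical operations on independent set polytopes~\cite{Wolsey,BM}.

\begin{lemma}\label{lem:split}
If $G$ has a staircase, then any graph obtained from $G$ by splitting vertices has a staircase of the same height. In particular, we may replace edges by paths of odd length.
\end{lemma}
\begin{proof}
Consider one split. Extend $u^*$, $v$ and all $u_\theta$ by zeros, and add $M(e_m+2e_{m'}+e_{m''})$ to $u^*$ and all $u_\theta$. For large $M$, a heaviest set meets the path in $\{m,m''\}$ or in $\{m'\}$. The independent sets of this form correspond bijectively to those of $G$, and heaviest sets correspond to heaviest sets. Extend $\xi_\theta$ by the entries $-\xi_\theta(m)$ at $m'$ and $\xi_\theta(m)$ at $m''$. Then \eqref{eq:S1} and \eqref{eq:S2} still hold.
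\end{proof}

\section{Graphs with Restricted Structure}

Throughout this section, $N$ is a sufficiently large integer. Both of our constructions make $N$ binary choices among very small weights. Repeated doubling then magnifies a single number $\theta$ that records these choices.

\subsection{Independence Number Three}\label{sec:alpha}

Let $\ell=4N$ and consider the following system in the variables $t_0,\dots,t_\ell,y_0,\dots,y_\ell$:
\begin{equation}\label{eq:system}
\begin{aligned}
&y_0=0, && t_i=2t_{i-1}\quad(1\le i\le\ell),\\
&y_{i-1}\le y_i\le y_{i-1}+t_{i-1}\quad(1\le i\le N),\qquad && y_i=2y_{i-1}\quad(N<i\le\ell).
\end{aligned}
\end{equation}
Let $\Theta=\{j/2^N:j=0,\dots,2^N-1\}$. For $\theta=j/2^N$, the \emph{$\theta$-solution} is
\[t_i=2^{i-\ell},\qquad y_i=(j\bmod2^i)\,2^{-\ell}\quad(i<N),\qquad y_i=\theta t_i\quad(i\ge N).\]
For each $1\le i\le N$, one of the two inequalities is tight, according to the corresponding bit of $j$. Any real vector that satisfies the equations of \eqref{eq:system} and makes these same inequalities tight has $y_N=jt_0$, and therefore
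\begin{equation}\label{eq:pin}
y_\ell=\theta t_\ell.
\end{equation}

The \emph{labels} are $0$ and, for each variable $x$, the symbols $x$ and $\bar x$, where $\bar x$ stands for $-x$. Every constraint of \eqref{eq:system} says that a sum of three labels, possibly repeated, is zero or is at most zero. We call these triples \emph{rows}. We add the rows $(0,0,0)$ and $(x,\bar x,0)$ for all variables $x$.

For an even number $g$ with $2\le g\le2N$, define a graph $F_{N,g}$ as follows. It has a \emph{hub} $m_x$ for each label $x$ and a separate triangle for each row. The corners of the triangle carry the three labels of the row. Each corner is connected to the hub of its label by a new path of length $g$. This graph has $O(gN)$ vertices and no cycle of length four. Its maximal cliques are the row triangles and the path edges. Our conflict graph is its \emph{complement}, which has independence number three.

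\begin{theorem}\label{thm:alpha}
The complement of $F_{N,g}$ has a staircase of height $2^{\Omega(N)}$ in which every path edge of $F_{N,g}$ is $u_\theta$-heaviest for all $\theta$. In particular, there are graphs with independence number $3$ and $R(G)\ge2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Evaluate the labels at the $\theta$-solution, so that they lie in $[-1,1]$. On a path that ends at the hub $m_x$, let $u_\theta$ be $2+x$ at even distance from the hub and $4-x$ at odd distance. Every path edge has weight $6$. A triangle has weight at most $6$, with equality exactly if its row sums to zero. These path edges and triangles of weight $6$ are the $u_\theta$-heaviest sets.

Suppose that $u'$ gives all of them the same weight $\beta$. Then $u'$ alternates between two values along each path, so every corner has the same value as its hub. Put $\tilde x=u'(m_x)-u'(m_0)$ for each label $x$. The row $(0,0,0)$ gives $\beta=3u'(m_0)$. Hence every row that sums to zero at the $\theta$-solution also does so for the values $\tilde x$. In particular, the value of $\bar x$ is minus that of $x$, and \eqref{eq:pin} gives $\tilde y_\ell=\theta\tilde t_\ell$. We conclude that
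\[\xi_\theta:=e_{m_{y_\ell}}-\theta e_{m_{t_\ell}}-(1-\theta)e_{m_0}\in L(u_\theta).\]

In the definition of $u_\theta$, replace the values $y_i$ with $i<N$ by zero. The result has the form $u^*+\theta v$ with $\|v\|_\infty\le1$. The vector $v$ is $1$ at $m_{y_\ell}$ and $0$ at $m_{t_\ell}$ and $m_0$, so \eqref{eq:S2} holds. The replacement changes each weight by at most $2^{N-\ell}=2^{-3N}$, and there are $O(N^2)\le2^N$ vertices. So \eqref{eq:S1} holds with $K=2^N$ and $\gamma=2^{-N}$. The height is $\Omega(2^N/N^2)$. For the last claim take $g=2$.
\end{proof}

\subsection{Treewidth Three}

In a sparse graph we cannot prescribe a short list of heaviest sets. Instead we make exponentially many independent sets equally heavy, and we obtain our equations by comparing coefficients of polynomials. Representing Boolean polynomials by weighted independent sets is a standard device~\cite{EHW,FMPTW}.

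\begin{theorem}\label{thm:tw}
There is a graph with $\Theta(N)$ vertices and treewidth at most $3$ that has a staircase of height $\Omega(2^N)$. In particular, there are graphs of treewidth $3$ with $R(G)\ge2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
We use variables with values in $\{-1,1\}$, one of which is called $s$. A \emph{literal} is a variable or its negative. A \emph{term} consists of two or three literals of distinct variables. Its value is $1$ if all these literals are $1$, and $0$ otherwise. Let $\langle A,B,C\rangle$ denote the two terms $\{A,B,C\}$ and $\{-A,-B,-C\}$. Their values sum to $(1+AB+AC+BC)/4$. Similarly, the two terms of $\langle A,B\rangle$ sum to $(1+AB)/2$.

The \emph{gadget} $\Pi(A,B,C)$ with multiplier $\lambda$ consists of the six terms of $\langle s,A,B\rangle$, $\langle s,A,C\rangle$ and $\langle-A,B,C\rangle$, each with weight $\lambda$, and the two terms of $\langle-B,C\rangle$, each with weight $\lambda/2$. Their weighted sum is
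\begin{equation}\label{eq:gadget}
\lambda+\tfrac\lambda4\,s\,(2A+B+C).
\end{equation}
The \emph{sink} $\Sigma(A)$ with multiplier $\lambda$ consists of the two terms of $\langle s,A\rangle$, each with weight $\lambda/2$. Their weighted sum is $\frac\lambda4+\frac\lambda4sA$.

\paragraph{The graph.}
Let $\ell=5N+3$. With further variables $x_i,y_i,w_i,w'_i$, we use the gadgets
\begin{align*}
X_i&=\Pi(x_i,-x_{i-1},w_i)&&(1\le i\le\ell),\\
X'_i&=\Pi(x_i,-x_{i-1},y_{2N})&&(i=2,4,\dots,2N),\\
Y_i&=\Pi(y_i,-y_{i-1},w'_i)&&(2N<i\le\ell).
\end{align*}
We also use the sinks $\Sigma(x_0)$, $\Sigma(-x_\ell)$, $\Sigma(-y_\ell)$ and all $\Sigma(-w_i)$ and $\Sigma(-w'_i)$.

The graph has a vertex for each variable and for each term of each gadget or sink. A term containing the negative literal $-x$ is adjacent to the variable $x$. A term containing the positive literal $x$ is connected to $x$ by a path of length two through a new \emph{helper} vertex.

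Call an independent set \emph{regular} if, for each helper, it contains exactly one of the helper and its variable. Give a variable the value $1$ exactly if it is in the set. Then a regular set is the same as an arbitrary assignment together with an arbitrary subset of the terms that have value $1$.

To bound the treewidth, form an auxiliary graph on the variables other than $s$, with a triangle for each gadget. Each $w_i$ and $w'_i$ is attached only to the two ends of an edge. Without these vertices, we have the path of the $x_i$, the single additional vertex $y_{2N}$, and a path pendant at $y_{2N}$. So the auxiliary graph has treewidth at most $2$. Adding $s$, adjacent to all variables, gives treewidth at most $3$. The variables of each term now form a clique of size at most three, and attaching new vertices to such cliques keeps the treewidth at most $3$. Our graph arises from the result by deleting and subdividing edges.

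\paragraph{The weights.}
For $I\subseteq\{2,4,\dots,2N\}$, let $\theta=\sum_{i\in I}2^{i-2N-1}$. This gives $K=2^N$ numbers in $[0,1)$ with pairwise distances at least $\gamma=2^{1-2N}$. The \emph{active} gadgets are $X'_i$ for $i\in I$, $X_i$ for $i\notin I$, and all $Y_i$. The active one of $X_i$ and $X'_i$ gets the multiplier $\lambda_i=2^{i-\ell}$, the gadget $Y_i$ gets $\mu_i=\theta2^{i-\ell}$, and inactive gadgets get $0$. These numbers satisfy
\begin{equation}\label{eq:balance}
\lambda_{i+1}=2\lambda_i\quad(0<i<\ell),\qquad\mu_{2N+1}=\sum_{i\in I}\lambda_i,\qquad\mu_{i+1}=2\mu_i\quad(2N<i<\ell).
\end{equation}
By \eqref{eq:gadget}, equations \eqref{eq:balance} say exactly that the monomials $sx_i$ $(0<i<\ell)$ and $sy_i$ $(2N\le i<\ell)$ cancel in the sum of all gadgets. None of these monomials occurs in a sink. We give $\Sigma(x_0)$, $\Sigma(-x_\ell)$ and $\Sigma(-y_\ell)$ the multipliers $\lambda_1$, $2\lambda_\ell$ and $2\mu_\ell$. We give $\Sigma(-w_i)$ the multiplier of $X_i$, and $\Sigma(-w'_i)$ that of $Y_i$. Then the weighted sum of all terms is constant.

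Let $u_\theta$ give each term vertex its weight. In addition, for each helper, add a large number $M$ to the weights of the helper and of its variable. Then only regular sets can be heaviest. A $u_\theta$-heaviest set thus consists of an \emph{arbitrary} assignment, all terms of value $1$ and positive weight, and any subset of the terms of value $1$ and weight zero.

The terms of $X_i$, $X'_i$ and $\Sigma(-w_i)$ with $i\le2N$ have total weight at most
\[8\sum_{i\le2N}2^{i-\ell}\le2^{1-3N}=\gamma/K.\]
All other weights are affine functions of $\theta$. So \eqref{eq:S1} holds with a vector $v$ that is supported on the gadgets $Y_i$ and their sinks, and $\|v\|_1=O(1)$ by a geometric sum. Let $m_X$ and $m_Y$ be vertices of terms with three literals in $X_\ell$ and $Y_\ell$, respectively, and put $\xi_\theta=e_{m_Y}-\theta e_{m_X}$. Then $v\cdot\xi_\theta=1$. It remains to prove that $\xi_\theta\in L(u_\theta)$.

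\paragraph{The ties.}
Suppose that $u'$ gives all $u_\theta$-heaviest sets the same weight. Every term has value $1$ under some assignment, so $u'$ vanishes on the terms of weight zero, and in particular on the inactive gadgets. The variable and helper vertices contribute an affine function of the assignment. Hence the $u'$-weighted sum of the terms is also affine. In its multilinear expansion, all coefficients of degree two and three are therefore zero.

No two active gadgets share two variables other than $s$. So the monomials $sAB$, $sAC$, $ABC$, $AB$ and $AC$ of an active gadget $\Pi(A,B,C)$ receive no contribution from elsewhere. The three cubic monomials force $u'$ to agree on the two terms in each of $\langle s,A,B\rangle$, $\langle s,A,C\rangle$ and $\langle-A,B,C\rangle$. The monomials $AB$ and $AC$ then force all six values to be equal.

Denote these common values by $\tilde\lambda_i$ and $\tilde\mu_i$. The contribution of each active gadget to the monomials containing $s$ is given by \eqref{eq:gadget} with this value as the multiplier. So the numbers $\tilde\lambda_i$ and $\tilde\mu_i$ satisfy \eqref{eq:balance}. This implies $\tilde\mu_\ell=\theta\tilde\lambda_\ell$, that is, $u'\cdot\xi_\theta=0$.
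\end{proof}

\begin{corollary}\label{cor:cubic}
For every fixed $g$, there are $3$-colorable graphs with maximum degree $3$, girth greater than $g$, and $R(G)\ge2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
The graph of Theorem~\ref{thm:tw} has $O(N)$ edges. A vertex of degree $k>3$ can be split into vertices of degrees $3$, $2$ and $k-1$, so $O(N)$ splits reduce the maximum degree to $3$. Then replace each edge by a path of a fixed odd length greater than $\max\{g,2\}$. The result is $3$-colorable, and Lemma~\ref{lem:split} applies.
\end{proof}

\subsection{One Forbidden Induced Subgraph}

A graph is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$. For these classes, the boundary between polynomial and exponential ratios is formed by graphs with four vertices. We write $P_k$ for the path with $k$ vertices and $\cup$ for disjoint union. The graph $P_3\cup K_1$ is the complement of $K_3+e$, the triangle with a pendant edge.

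\begin{theorem}\label{thm:Hfree}
Let $H\ne K_{1,3}$ be a fixed graph. If $H$ is an induced subgraph of $P_4$ or of $P_3\cup K_1$, then all $H$-free graphs have $R(G)=O(n^2)$. Otherwise there are $H$-free graphs with $R(G)\ge2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
All $P_4$-free graphs are perfect~\cite{Seinsche}. Each component of a $(K_3+e)$-free graph is triangle-free or complete multipartite~\cite{Olariu}. So a $(P_3\cup K_1)$-free graph is a join of graphs that have independence number at most $2$ or are disjoint unions of cliques. The upper bound follows from Theorem~\ref{thm:UB} and Lemma~\ref{lem:Delta}.

If $H$ contains a cycle, use Corollary~\ref{cor:cubic}. If $H$ contains an induced $2K_2$, $K_2\cup2K_1$ or $4K_1$, then its complement contains a cycle of length four. In this case the complement of $F_{N,2}$ is $H$-free, and we use Theorem~\ref{thm:alpha}.

Let $H$ be a forest without these three induced subgraphs. If it has no edge, it has at most three vertices. Otherwise it consists of one tree of diameter at most $3$ and at most one isolated vertex. If the tree has diameter $3$, then excluding $K_2\cup2K_1$ forces $H=P_4$. If it is a star, it has at most three leaves, and at most two if there is an isolated vertex. So $H$ is $K_{1,3}$ or an induced subgraph of $P_4$ or $P_3\cup K_1$.
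\end{proof}

\subsection{Recognizing Difficult Graphs}

Unless $\mathrm P=\mathrm{NP}$, no graph parameter that is computable in polynomial time predicts the ratio even roughly.

\begin{theorem}\label{thm:NP}
For every fixed $0<\eps<\frac12$, it is NP-hard to distinguish graphs with $R(G)\le2^{n^\eps}$ from graphs with $R(G)\ge2^{n^{1-\eps}}$.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether a graph $\Gamma$ has an induced path of odd length between two given nonadjacent vertices $m$ and $m'$~\cite{Bienstock}. Let $\Gamma$ have $k$ vertices, where we may assume that $k$ is large. Let $G_0$ be the graph of Theorem~\ref{thm:tw} with $N=k^{\lceil2/\eps\rceil}$. Form $G$ by replacing each edge of $G_0$ by a copy of $\Gamma$, with $m$ and $m'$ as the ends of the edge. Then $N\le n=O(kN)$, so $n^\eps\ge k^2$.

If the path exists, then $G$ has an induced subgraph that arises from $G_0$ by replacing edges by odd paths. By Lemma~\ref{lem:split}, $\log_2R(G)=\Omega(N)=\Omega(n/k)$, which exceeds $n^{1-\eps}$.

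Suppose that the path does not exist. We use the familiar exchange argument for such vertex pairs (compare~\cite{FU}). Given $x\in P(\Gamma)$, choose a random independent set with mean $x$ that minimizes the probability of containing exactly one of $m$ and $m'$. Suppose that its support has sets $S$ and $T$ with $m\in S\setminus T$ and $m'\in T\setminus S$. In the bipartite graph induced by $S\triangle T$, the vertices $m$ and $m'$ lie in different components, since a shortest path between them would be induced and odd. Exchanging $S$ and $T$ on the component of $m$ gives two independent sets with the same sum. One contains both vertices and the other contains neither, which contradicts minimality.

Hence one of the two events ``$m$ is chosen'' and ``$m'$ is chosen'' implies the other. Their joint distribution is that of $\tau<x_m$ and $\tau<x_{m'}$ for a uniform $\tau\in[0,1]$.

Now let $x\in\R^{V(G)}$ restrict to a point of $P(\Gamma)$ on every copy. Choose the vertices of $G_0$ using one common threshold $\tau$, and complete each copy according to its conditional distribution. This gives a random independent set of $G$ with mean $x$. So the inequalities of the copies describe $P(G)$, and $\Delta(G)\le\Delta(\Gamma)\le2^{O(k\log k)}$. By Theorem~\ref{thm:UB}, $\log_2R(G)=O(k\log k)\le n^\eps$.
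\end{proof}

\section{Random Graphs}

In $G(n,p)$, each pair is an edge independently with probability $p=p(n)\in(0,1)$. We put
\[q=1-p,\qquad\rho=\min\{p,q\},\qquad\Lambda=\frac{\ln n}{\rho},\qquad D=\rho n.\]
An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. We make no attempt to optimize the exponents.

\subsection{Moderate Densities}

Let $G_0$ be the complement of the graph $F_{N,2}$ from Section~\ref{sec:alpha}, and let $X$ be its vertex set. Let $T_1,\dots,T_r$ be its maximal independent sets, that is, the triangles and path edges of $F_{N,2}$. Fix one path edge $Z$. We call the sets $X_i=Z\cup T_i$ \emph{windows}. There are $r=O(N)$ windows, each with at most five vertices. The next lemma shows that only the adjacencies inside the windows have to be reproduced.

\begin{lemma}\label{lem:select}
Let $G$ be a graph whose vertex set contains $X$. Let $W_1,\dots,W_r$ be disjoint independent sets of $G-X$, all of the same size $h\ge2$. Suppose that
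\begin{enumerate}
\item[(a)] $G[X_i]=G_0[X_i]$ for all $i$,
\item[(b)] for all $i$, the vertices of $X$ without a neighbor in $W_i$ are exactly those of $X_i$, and
\item[(c)] the $W_i$ are the only independent sets of size $h$ in $W=W_1\cup\dots\cup W_r$.
\end{enumerate}
Then $R(G)\ge2^{\Omega(N)}$.
\end{lemma}
\begin{proof}
Take the staircase of Theorem~\ref{thm:alpha}. Extend $u^*$ and all $u_\theta$ by a large number $M$ on $W$, and extend $v$ and all $\xi_\theta$ by zeros. By (c), $W$ has no independent set of size $h+1$, and a heaviest set of $G[X\cup W]$ meets $W$ in some $W_i$. By (a) and (b), its other vertices form an independent set of $G_0[X_i]$.

Every window contains $Z$, which is heaviest in $G_0$. So the heaviest sets of $G[X\cup W]$ are exactly the sets $W_i\cup S$ where $S\subseteq X_i$ is heaviest in $G_0$. Each heaviest set $S$ of $G_0$ lies in some window $X_i$, and $S-Z$ is then the difference of the heaviest sets $W_i\cup S$ and $W_i\cup Z$. These differences span the space $L(u_\theta)$ of $G_0$. Hence \eqref{eq:S2} still holds, and $G[X\cup W]$ has a staircase of the same height.
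\end{proof}

\begin{theorem}\label{thm:main}
If $\Lambda\le n^{1/24}$, then w.h.p.
\[2^{\Omega(n/\Lambda^{13})}\le R(G(n,p))\le2^{O(n\log\Lambda)}.\]
In particular, for fixed $0<p<1$ the ratio lies w.h.p.\ between $2^{\Omega(n/\log^{13}n)}$ and $2^{O(n\log\log n)}$.
\end{theorem}
\begin{proof}
The expected number of independent sets of size $k$ is at most $(ne^{-p(k-1)/2})^k$. So w.h.p.\ the independence number is $O(\Lambda)$, and the upper bound follows from Theorem~\ref{thm:UB} and Lemma~\ref{lem:Delta}.

For the lower bound we verify the conditions of Lemma~\ref{lem:select} with $N=\lfloor n/\Lambda^{13}\rfloor$. Note that $\Lambda\ge\ln n$ and $p,q\ge1/\Lambda$. Put $\eta=\Lambda^8/n\le n^{-2/3}$, and let $h$ be the largest integer with $q^{h/2}\ge\eta$. Then
\begin{equation}\label{eq:h}
10\le h\le2\Lambda\qquad\text{and}\qquad q^{(h-1)/2}\le\Lambda^9/n.
\end{equation}
Indeed, $e^{-ph/2}\ge q^{h/2}\ge1/n$ gives $h\le2\Lambda$. The other two bounds follow from $q\ge1/\Lambda$ and $q^{(h+1)/2}<\eta\le\Lambda^{-16}$. Divide the vertices into two halves $V_1$ and $V_2$.

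\paragraph{Step 1: The windows.}
Order $X$ so that $Z$ comes first, then the remaining hubs, and then all other vertices. Each vertex shares a window with at most five earlier vertices. Give each vertex of $X$ its own pool of $\Omega(\Lambda^{13})$ vertices in $V_1$, and embed the vertices in order. Each candidate in the pool independently has the adjacencies required by (a) with probability at least $\rho^5\ge\Lambda^{-5}$. So a step fails with probability at most $e^{-\Omega(\Lambda^8)}=o(1/n)$. Hence w.h.p.\ we find $X\subseteq V_1$ satisfying (a).

Now expose the pairs between $X$ and $V_2$. Let $U_i$ be the set of vertices of $V_2$ without a neighbor in $X_i$. By Chernoff bounds, w.h.p.\ the following holds for all $i$ and all $x\in X\setminus X_i$:
\begin{equation}\label{eq:U}
|U_i|\ge2n/\Lambda^5,\qquad\text{and $x$ has at most $(1+1/h)\,q\,|U_i|$ non-neighbors in $U_i$.}
\end{equation}
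Indeed, each of these $O(n^2)$ statements fails with probability at most $e^{-\Omega(n/\Lambda^8)}$. We fix the pairs exposed so far and assume \eqref{eq:U}. The graph on $V_2$ is still random.

\paragraph{Step 2: Counting independent sets.}
Let $\mathcal E$ be the event that every $U\subseteq V_2$ with $|U|\ge n/\Lambda^5$ contains at least $\mu(U)/2$ independent sets of size $h$, where
\[\mu(U)=\binom{|U|}hq^{\binom h2}\]
is their expected number. As in Bollob\'as's analysis of the chromatic number~\cite{Bollobas}, we prove a bound for one set $U$ that is strong enough for a union bound over all sets.

By Janson's inequality~\cite[Theorem~2.14]{JLR}, a fixed $U$ fails with probability at most $\exp(-\mu(U)^2/(8\Phi))$. Here $\Phi$ is the expected number of ordered pairs of independent $h$-sets in $U$, equal or not, that share at least two vertices. The fraction of $h$-sets that meet a given one in $j$ vertices is at most $(h^2/|U|)^j$. We have $h^2/|U|\le4\eta/\Lambda$ and $q^{-1/2}\le\eta^{-1/h}$, so
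\[\frac{\Phi}{\mu(U)^2}\le\sum_{j=2}^h\Big(\frac{h^2}{|U|}\Big)^jq^{-\binom j2}\le\sum_{j=2}^h\Big(\frac4\Lambda\Big)^j\eta^{\,j(h-j+1)/h}.\]
For $2\le j<h$, the exponent of $\eta$ is at least $3/2$, and $\eta^{3/2}\le1/n$. These terms sum to $o(1/n)$. The term $j=h$ is $(4/\Lambda)^h\Lambda^8/n=o(1/n)$, as $h\ge10$. So each $U$ fails with probability at most $e^{-\omega(n)}$, and $\mathcal E$ holds w.h.p.

\paragraph{Step 3: Choosing the sets $W_i$.}
If $\mathcal E$ holds, we choose $W_1,\dots,W_r$ in turn. The set $W_i$ is a uniformly random independent $h$-set in $U_i\setminus(W_1\cup\dots\cup W_{i-1})$. At most $rh$ vertices are excluded, and $rh^2=o(|U_i|)$. So the exclusion changes $\mu(U_i)$ by a factor of $1-o(1)$, and there are at least $\mu(U_i)/4$ choices. Given the graph and the earlier choices, any particular $h$-set $A\subseteq U_i$ is therefore chosen with probability at most
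\begin{equation}\label{eq:choice}
\frac{4}{\binom{|U_i|}h\,q^{\binom h2}},
\end{equation}
and only if it is independent. We bound the probability, over both the graph and these choices, that $\mathcal E$ holds but (b) or (c) fails. In each case, the probability $q^{\binom h2}$ that $A$ is independent cancels the same factor in \eqref{eq:choice}.

Condition (b) fails only if, for some $i$, a vertex $x\in X\setminus X_i$ has no neighbor in $W_i$. Sum over the $h$-sets of non-neighbors of $x$ in $U_i$. By \eqref{eq:U} and \eqref{eq:h}, the probability for fixed $i$ and $x$ is at most
\[4\big((1+1/h)q\big)^h=O(\Lambda^{18}/n^2).\]
There are $O(n^2/\Lambda^{26})$ such pairs, so the total is $o(1)$.

If (c) fails, some independent $h$-set meets $j\ge2$ of the sets $W_i$, in parts of sizes $s_1,\dots,s_j\ge1$ with sum $h$. There are $\frac12\sum_ks_k(h-s_k)$ pairs between different parts. All of them must be non-edges, and none of them lies inside a set $W_i$. We sum over the $j$ indices, the disjoint sets chosen for them, and the parts. Using \eqref{eq:choice}, and then dropping the condition on the sum of the sizes, we bound the probability by
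\[\sum_{j\ge2}\ \sum_{s_1,\dots,s_j}\ \prod_{k=1}^j4r\binom h{s_k}q^{s_k(h-s_k)/2}\le\sum_{j\ge2}\delta^j,\qquad\text{where }\ \delta=4r\sum_{s=1}^{h-1}\binom hsq^{s(h-s)/2}.\]
Let $t=\min\{s,h-s\}$. For $t=1$, the summand in $\delta$ is $hq^{(h-1)/2}$. For $t\ge2$, it is at most $(hq^{h/4})^t\le h^2q^{h/2}$, since $hq^{h/4}\le1$ by \eqref{eq:h}. Hence $\delta\le4rh^3\Lambda^9/n=O(1/\Lambda)$, and this probability is also $o(1)$.

So w.h.p.\ the graph contains sets satisfying (a), (b) and (c), and Lemma~\ref{lem:select} applies.
\end{proof}

With $p=1/2$, the theorem applies to all but a vanishing fraction of the labeled graphs on $n$ vertices.

\subsection{Very Sparse and Very Dense Graphs}

Close to the two ends of the density range, our constructions appear as induced subgraphs.

\begin{theorem}\label{thm:ends}
If $D\ge(\ln n)^{200}$, then w.h.p.\ $R(G(n,p))\ge2^{\Omega(D^{1/200})}$. In particular, the ratio is w.h.p.\ superpolynomial in $n$ if $D\ge(\ln n)^{201}$. If $D=o(1)$, then w.h.p.\ $R(G(n,p))=O(n^2)$.
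\end{theorem}
\begin{proof}
If $D=o(1)$, then w.h.p.\ the graph or its complement is a forest. So the treewidth or the independence number is at most $2$, and Corollary~\ref{cor:UB} applies.

For the lower bound, Theorem~\ref{thm:main} lets us assume $\Lambda>n^{1/24}$, so that $\rho\le n^{-1/25}$ for large $n$. Put $N=\lceil D^{1/200}\rceil\ge\ln n$. If $\rho=p$, let $F$ be the graph of Theorem~\ref{thm:tw} with every edge replaced by a path of odd length $g$. If $\rho=q$, let $F=F_{N,g}$ with $g$ even. In both cases choose $g\in[\ln n+1,\ln n+3]$. By Lemma~\ref{lem:split} and Theorem~\ref{thm:alpha}, it suffices to show that $G(n,\rho)$ contains an induced copy of $F$ w.h.p.

The graph $F$ consists of disjoint single vertices and triangles, connected by internally disjoint paths of length $g$. It has $f=O(N^2)=O(D^{1/100})$ vertices. Give each of them its own pool of $k=\lfloor n/f\rfloor$ vertices, and put $\kappa=k\rho=\Omega(D/f)$. At first we expose only pairs between pools of adjacent vertices of $F$.

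Choose the single vertices arbitrarily from their pools. For a triangle of $F$, the number of triangles across its three pools has mean $\kappa^3$ and variance at most $\kappa^3+3k^4\rho^5$. By Chebyshev's inequality we find one, except with probability $O(1/\kappa)$.

For a path of $F$, start at the image of one end and follow the reachable vertices from pool to pool. If $j\ge1$ vertices are reachable in one pool, the number in the next is binomial with mean at least $\min\{j\kappa,k\}/2$. So it is at least $\min\{j\kappa,k\}/4$, except with probability $O(1/\kappa)$. The path has at least $\ln n$ inner vertices, so at least $k/4$ vertices are reachable in its last inner pool. One of them is adjacent to the image of the other end, except with probability at most $e^{-\kappa/4}$.

The total failure probability is $O(f/\kappa)=o(1)$. The pairs that must be non-edges in this copy of $F$ have not been exposed. One of them is an edge with probability at most $f^2\rho=O(n^{1/50-1/25})=o(1)$.
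\end{proof}

\section{Conclusions}

Among random graphs, density has little influence on whether small buffers suffice. The ratio is nearly exponential at every constant density, and it is superpolynomial until the graph or its complement has polylogarithmic average degree. Sparsity and small treewidth give no guarantee either. The small ratios found so far belong to perfect graphs, whose independent set polytopes are described by inequalities with small coefficients. The choice between the two arrival models changes the ratio by at most $1$.

Several questions remain. We do not know whether almost all graphs have ratio $2^{\Theta(n)}$. The $K_{1,3}$-free graphs are the one case left open by Theorem~\ref{thm:Hfree}. Our polynomial upper bounds are not claimed to be tight, and they do not improve the known bounds for paths and trees. Finally, Lemma~\ref{lem:two} gives no bound on the length of the inputs, so it would be interesting to know how quickly an adversary can build up a large load.

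\end{document}
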